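\documentclass[11pt,a4paper]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\wto}{\rightharpoonup}
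\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{{\rm sg}}
\newcommand{\ac}{{\rm ac}}

\begin{document}
\title[Minimal energy supply without reachability assumptions]{Minimizing the energy supply of infinite-dimensional port-Hamiltonian systems without reachability assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider transitions of minimal energy supply for well-posed linear port-Hamiltonian systems on a Hilbert space, with finitely many distributed or boundary ports and bounded controls. We prove that strict feasibility for all large horizons already implies a turnpike property of the dissipation. The turnpike is a steady state selected by the data, and it need not be lossless. If the terminal state is prescribed up to a tolerance and a weak Kalman condition holds, we find the feasibility threshold and the limit of the optimal value. We also characterize the systems that small controls can steer arbitrarily close to rest.
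\end{abstract}
\maketitle

\section{Introduction}
Turnpike theorems based on dissipativity have two ingredients. A dissipation inequality in the sense of Willems \cite{Wil} bounds the distance of an optimal solution from the turnpike by its excess cost. A comparison trajectory that visits the turnpike then bounds this cost. The existence of such a trajectory is normally assumed, either directly or through controllability or stabilizability, see \cite{TZ18,TZ25}.

For port-Hamiltonian (pH) systems with the supplied energy as cost, the first ingredient is the energy balance. This was used in finite dimensions in \cite{Sch,Fau,Kar}, and in infinite dimensions by Philipp, Schaller, Faulwasser, Maschke and Worthmann \cite{PSFMW}. They bound the time integral of the squared distance from the kernel of the dissipation operator, uniformly in the horizon. Besides a spectral gap, they assume that the initial state can be steered exactly to the origin and that the terminal state can be reached exactly from there. With finitely many ports these conditions are restrictive and hard to check. In finite dimensions the first one follows from the Kalman rank condition, and \cite[Remark 7(c)]{PSFMW} leaves its infinite-dimensional counterpart open.

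This paper studies the optimal control problem (OCP)
\begin{subequations}\label{e:ocp}
\begin{align}
\min_{u(t)\in\UU}\ &\int_0^T\Re\<u(t),y(t)\>\,dt,\\
\dot x&=(J-R)x+Bu,\qquad y=B^*x,\label{e:dyn}\\
x(0)&=x_0,\qquad \|x(T)-x_1\|\le\eps,
\end{align}
\end{subequations}
and its well-posed boundary control analogue. The case $\eps=0$ is the problem of \cite{PSFMW}. There are three results.

\begin{itemize}
\item For $\eps=0$, strict feasibility for all large horizons implies the turnpike property (Theorem~\ref{t:exact}). The comparison trajectory is constructed rather than assumed. The optimal value is $\lambda T+O(1)$, and under the gap condition the state turnpike is an affine space $\bar x+\ker R$. The shift $\bar x$ cannot be omitted. If the optimal steady control lies in the interior of $\UU$, as it does under the hypotheses of \cite{PSFMW}, the $O(1)$ term converges and the dissipation splits into an entry arc and an exit arc.

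\item Under a weak Kalman condition we compute the threshold $\eps_*$ that separates feasible from infeasible tolerances for long horizons. Above it, the optimal value converges and the turnpike is not shifted (Theorem~\ref{t:tol}).

\item We answer the question of \cite[Remark 7(c)]{PSFMW} for approximate steering to rest (Theorem~\ref{t:rest}). Controls of small amplitude and small $L^2$-norm suffice if and only if the Kalman condition holds and the free motion does not radiate. If only the amplitude is limited, a zero--one law holds.
\end{itemize}

Two-term expansions of optimal values are known for regular finite-dimensional problems, see \cite{EKPZ}. For infinite-dimensional oscillating systems with a regular cost, \cite{ZT} proves polynomial turnpike estimates and leaves prescribed terminal states open. Constrained null controllability of exactly null controllable systems goes back to \cite{Nar}. See \cite{PZ} for controls of vanishing energy, and \cite{Ber} for dual criteria of $L^1$ type. Damping injection for contraction semigroups is studied in \cite{Ben,Sle}.

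Several tools below are borrowed. Time averages of trajectories are classical in convex turnpike theory \cite{CHL}, and staircases of steady states appear in \cite{PiZ}. The F.\ and M.\ Riesz theorem is used as in the Szeg\H o--Kolmogorov theorem of prediction theory. The new device for exact constraints is to average trajectories over \emph{different horizons}. This preserves the terminal condition and almost preserves the control constraint.

Section~\ref{s:ocp} fixes the setting and derives reachability from feasibility. Section~\ref{s:tp} starts with two examples and then proves the three theorems. Section~\ref{s:con} concludes.

\section{The Optimal Control Problem}\label{s:ocp}
Let $\cH$ be a separable complex Hilbert space. As in \cite{PSFMW}, $J$ is skew-adjoint, $R=R^*\ge0$, and one of the two is relatively bounded with respect to the other with bound less than one. Then $A=J-R$ generates a contraction semigroup $\cT$. The operator $B:\C^m\to\cH$ is linear, and $\UU\subset\C^m$ is compact and convex with $0\in\inte\UU$. Controls with values in $\UU$ are called \emph{admissible}. We write $\cR(x_0)$ for the set of states reachable from $x_0$ by admissible controls in finite time.

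\subsection{Dissipativity and existence of optimal solutions}
Put $H(x)=\frac12\|x\|^2$. By \cite[Proposition 2]{PSFMW}, every mild solution has a \emph{dissipation signal} $\zeta=R^{1/2}x$ in $L^2(0,T;\cH)$, and the supplied energy is
\begin{equation}\label{e:bal}
W:=\int_0^T\Re\<u,y\>\,dt=H(x(T))-H(x(0))+\int_0^T\|\zeta\|^2\,dt.
\end{equation}

Unless $R$ or the boundedness of $B$ is mentioned, we use only \eqref{e:bal} and the fact that $u$, $x$, $\zeta$ are input, state and output of a well-posed linear system, with output space $\cY$.

This includes every well-posed impedance passive system with $m$ ports \cite{Sta}, and thus well-posed boundary control. Indeed, on the domain of the system node the form $\Re\<u,y\>-\Re\<Ax+Bu,x\>$ is non-negative. It therefore equals $\|\zeta\|^2$ for a linear map $(x,u)\mapsto\zeta$ into some Hilbert space $\cY$. Identity \eqref{e:bal} holds for classical solutions, bounds $\zeta$ in $L^2$, and extends by density. In this case $B$ maps into the extrapolation space $\cH_{-1}$.

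A \emph{trajectory} is a triple $p=(x,u,\zeta)$ with locally bounded control. Trajectories can be shifted, added, concatenated and superposed by integration. A \emph{steady state} is a constant trajectory $s=(x_s,u_s,\zeta_s)$. A \emph{cycle} is a trajectory on $\R$ with compact support.

Let $E_T(\eps)$ be the optimal value of \eqref{e:ocp}. By \eqref{e:bal}, the cost is a continuous convex quadratic function of $u\in L^2$, and the feasible set is convex and weakly compact. So an optimal solution $(x^*,u^*,\zeta^*)$ exists whenever the problem is feasible. The first-order condition gives, for each feasible trajectory,
\begin{equation}\label{e:conv}
\int_0^T\|\zeta-\zeta^*\|^2\,dt\le W-E_T(\eps).
\end{equation}

\subsection{Feasibility implies reachability}
We call the pair $(x_0,x_1)$ \emph{strictly feasible} if there are $\theta<1$ and $T_1>0$ such that, for every $T\ge T_1$, some control with values in $\theta\UU$ steers $x_0$ to $x_1$ in time $T$.

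\begin{prop}\label{p:steady}
The pair $(x_0,x_1)$ is strictly feasible if and only if there are $\theta'<1$ and a steady state $s$ with $u_s\in\theta'\UU$ such that controls with values in $\theta'\UU$ steer $x_0$ to $x_s$ and $x_s$ to $x_1$.
\end{prop}
\begin{proof}
Sufficiency follows by waiting at $s$. For necessity fix $T_2>T_1$ and put $L=T_2-T_1$.

For $T\in[T_1,T_2]$ choose a pair $p^T=(x^T,u^T)$ that joins $x_0$ to $x_1$ on $[0,T]$ with $u^T(t)\in\theta\UU$, and extend it by zero. The choice can be made measurably in $T$. Indeed, the set of all such $(T,u)$ is compact and metrizable when $L^2(0,T_2;\C^m)$ carries the weak topology, so the Kuratowski--Ryll-Nardzewski theorem applies.

As distributions with values in $\cH_{-1}$,
\[
\dot x^T=Ax^T+Bu^T+x_0\delta_0-x_1\delta_T .
\]
We call the last two terms the \emph{source} of $p^T$. Define
\begin{equation}\label{e:avg}
p(t)=\frac1L\int_{T_1}^{T_2}p^T(t)\,dT+\frac1L\int_0^t\big(p^{T_2}-p^{T_1}\big)(t')\,dt'.
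\end{equation}
The first term has the source $x_0\delta_0-L^{-1}x_1\mathbf 1_{(T_1,T_2)}$. The source of $p^{T_2}-p^{T_1}$ is $x_1(\delta_{T_1}-\delta_{T_2})$, so the second term has the source $L^{-1}x_1\mathbf 1_{(T_1,T_2)}$. The sum has the source $x_0\delta_0$ and vanishes for $t<0$. Hence $p$ is a solution starting at $x_0$. For $t\ge T_2$ it is constant, so it reaches the steady state
\[
(x_s,u_s)=\frac1L\int_\R\big(p^{T_2}-p^{T_1}\big)\,dt .
\]

At time $t\le T_2$, the control in \eqref{e:avg} is a combination of elements of $\theta\UU$. The positive weights add up to $(T_2-\max(T_1,t)+t)/L\le T_2/L$. The negative weights add up to at most $T_1/L$ in modulus. The same bounds hold for $t>T_2$. Choose $c$ with $-\UU\subset c\UU$. Then the control lies in $\theta'\UU$ with $\theta'=\theta(T_2+cT_1)/L$, and $\theta'<1$ for large $T_2$.

For the second arc use the shifted pairs $q^T=p^T(\cdot+T)$, with sources $x_0\delta_{-T}-x_1\delta_0$. In
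\[
\frac1L\int_{T_1}^{T_2}q^T(t)\,dT+\frac1L\int_t^0\big(q^{T_2}-q^{T_1}\big)(t')\,dt'
\]
the sources containing $x_0$ cancel in the same way. This pair equals $(x_s,u_s)$ for $t\le-T_2$ and arrives at $x_1$ at time $0$. Its control obeys the same bound.
\end{proof}

Let $\cS_0$ be the linear space of steady states $s$ for which $x_s$ can be both reached from $0$ and steered to $0$ by bounded controls, with no further constraint.

\begin{lem}\label{l:cycle}
If $c$ is a cycle, then $\int_\R c\,dt\in\cS_0$.
\end{lem}
\begin{proof}
The functions $t\mapsto\int_{-\infty}^tc$ and $t\mapsto\int_t^\infty c$ are locally finite superpositions of translates of $c$, hence trajectories. The first leads from rest to the constant $\int_\R c$. The second leads from this constant to rest.
\end{proof}

\subsection{Lossless modes and radiation}
We recall the unitary asymptote of $\cT$ \cite[Chapter IX]{SNF}. It consists of a unitary group $V$ on a Hilbert space $\cK$ and a contraction $\Gamma:\cH\to\cK$ such that
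\[
\Gamma\cT(t)=V(t)\Gamma,\qquad\|\Gamma h\|=\lim_{t\to\infty}\|\cT(t)h\|,
\]
and $\bigcup_{t>0}V(-t)\Gamma\cH$ is dense in $\cK$. Write $\cK=\cK_\sg\oplus\cK_\ac$ for the singular and absolutely continuous subspaces of $V$.

The minimal unitary dilation of a completely non-unitary contraction semigroup has absolutely continuous spectrum \cite[Theorem II.6.4, Sections III.8--9]{SNF}. This gives a reducing decomposition $\cH=\cH_\sg\oplus\cH_\ac$ with the following properties.
\begin{itemize}
\item $\cT$ is unitary on $\cH_\sg$, and $\Gamma$ maps $\cH_\sg$ unitarily onto $\cK_\sg$.
\item $\cT(t)\to0$ weakly on $\cH_\ac$, and $\Gamma\cH_\ac\subset\cK_\ac$.
\end{itemize}
We write $P_\sg$ for the projection onto the singular part in either space.

The system \emph{radiates} if $\cK_\ac\ne\{0\}$. This means that some free motion tends to zero weakly but not in norm. If $\sigma(A)\cap i\R$ has Lebesgue measure zero, it contains the spectrum of the generator of $V$ (cf.\ \cite{BV}), and there is no radiation. This covers all $A$ with compact resolvent.

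Our Kalman condition concerns only $\cH_\sg$:
\begin{equation}\tag{K}\label{K}
\text{no non-zero reducing subspace of $\cH_\sg$ is orthogonal to $\cR(0)$.}
\end{equation}
It holds for every approximately controllable system.

On $\cL=\cK\oplus L^2(\R;\cY)$ define the unitary group $U(t)(\alpha,g)=(V(t)\alpha,g(\cdot+t))$. Its singular subspace is $\cK_\sg\oplus\{0\}$. If $\zeta_h$ is the signal of the free motion from $h$, extended by zero to $t<0$, then
\[
\iota h=(\Gamma h,\sqrt2\,\zeta_h)
\]
is an isometry $\cH\to\cL$ by \eqref{e:bal}.

For a bounded, compactly supported control $u$ acting on the system at rest, put
\[
\Phi_1u=V(-S)\Gamma x(S),\qquad \Phi u=(\Phi_1u,\sqrt2\,\zeta)\in\cL,
\]
where $S$ is any time after the support of $u$. Then $\Phi(u(\cdot-t))=U(-t)\Phi u$. Condition \eqref{K} says that the vectors $P_\sg\Phi_1u$ span a dense subspace of $\cK_\sg$.

The next lemma shows that the singular part can be steered with arbitrarily small side effects.

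\begin{lem}\label{l:free}
Assume \eqref{K}, let $I$ be a half-line, and let $\delta>0$. Then $\cK_\sg\oplus\{0\}$ lies in the closure of the set of all $\Phi u$ with $u$ compactly supported in $I$ and $\|u\|_\infty+\|u\|_2\le\delta$.
\end{lem}
\begin{proof}
The set is convex and balanced. By the Hahn--Banach theorem, it suffices to show that $\varphi\in\cL$ is orthogonal to $\cK_\sg\oplus\{0\}$ whenever $\<\cdot,\varphi\>$ is bounded on the set.

Fix a bounded, compactly supported control $w$, and a half-line $I'$ with $I'+\operatorname{supp}w\subset I$. The function $g(t)=\<U(-t)\Phi w,\varphi\>$ is bounded. For scalar bounded $c$ with compact support in $I'$, Young's inequality gives
\[
\Big|\int cg\,dt\Big|=|\<\Phi(c*w),\varphi\>|\le C(\|c\|_\infty+\|c\|_2).
\]
Taking for $c$ the restrictions of $\bar g$ to bounded intervals, we obtain $g\in L^2(I')$.

Now $g$ is the Fourier transform of the spectral measure $\mu$ of the pair $(\Phi w,\varphi)$. Choose $h\in L^2(\R)$ with Fourier transform $g\mathbf 1_{I'}$. The transform of $\mu-h\,d\omega$ vanishes on a half-line. For the appropriate sign, so does that of the finite measure $(\omega\pm i)^{-1}(\mu-h\,d\omega)$. By the F.\ and M.\ Riesz theorem, $\mu$ is absolutely continuous. Hence $\varphi\perp(P_\sg\Phi_1w,0)$ for every $w$, and \eqref{K} finishes the proof.
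\end{proof}

\section{Turnpike analysis of optimal solutions}\label{s:tp}
\subsection{Examples}\label{s:ex}
Two examples show which statements can be expected.

{\bf Diffusion equation}. Let $\cH$ consist of the $L^2$-functions of mean zero on $(0,1)\times(0,\ell)$, with $\ell^2$ irrational. Let $J=0$, let $-R$ be the Neumann Laplacian, and let $Bu=u\psi$, where no Fourier coefficient of $\psi\in\cH$ vanishes. The eigenvalues $\mu_k$ of $R$ are simple, so the system is approximately controllable. Since $\sum1/\mu_k=\infty$, M\"untz's theorem shows that the only cycle is zero. This obstruction is well known, see \cite{AI}.

Take $x_0=x_1=\bar uR^{-1}\psi$ with $\bar u\in\inte\UU\setminus\{0\}$. This pair is strictly feasible, and for $\eps=0$ the constant control $\bar u$ is the only feasible one. Thus $E_T(0)=\lambda T$ with $\lambda>0$, and $x^*$ keeps a fixed positive distance from $\ker R=\{0\}$. A turnpike theorem without reachability assumptions must therefore allow a shift.

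Moreover, $x_0$ cannot be steered exactly to $0$. If a trajectory $p$ led from this steady state to rest, then $p(\cdot+1)-p$ would be a non-zero cycle. So the literal analogue of the finite-dimensional Kalman statement fails.

Finally, let $x_0=x_1$ lie on the periodic orbit of a small control $\eta\sin t$. For $T\in2\pi\mathbb N$ this orbit is the only feasible trajectory. Hence feasibility along a sequence of horizons does not imply a steady turnpike.

{\bf Transport equation}. Let $\dot x=-\partial_zx+bu$ on $L^2(\R)$, so that $R=0$. For a Gaussian profile $b$ the system is approximately controllable. Indeed, the convolution of $b$ with an $L^2$-function is entire and cannot vanish on a half-line unless the function is zero. Nevertheless, bounded controls cannot stop a wave packet that has travelled far from the actuator, see Proposition~\ref{p:transport}. So the Kalman condition alone does not even give approximate steering to rest.

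\subsection{Exact terminal constraints}
Throughout this subsection $\eps=0$, and we write $E_T=E_T(0)$. The following definition is also used for $\eps>0$.

\begin{defn}
The OCP has the \emph{two-arc property} with respect to $\bar\zeta\in\cY$ if there are $\zeta_-\in L^2(0,\infty;\cY)$ and $\zeta_+\in L^2(-\infty,0;\cY)$ such that the optimal signals satisfy
\[
\int_0^T\|\zeta^*(t)-\bar\zeta-\zeta_-(t)-\zeta_+(t-T)\|^2\,dt\to0\qquad(T\to\infty).
\]
\end{defn}

We first treat the hypotheses of \cite{PSFMW}. Let $\cZ_-\subset L^2(0,\infty;\cY)$ be the set of signals of admissible trajectories that lead from $x_0$ to $0$ and then stay at rest. Let $\cZ_+\subset L^2(-\infty,0;\cY)$ be the corresponding set for trajectories that start at rest and arrive at $x_1$ at time $0$. Both sets are convex.

\begin{prop}\label{p:arcs}
Assume $0\in\cR(x_0)$ and $x_1\in\cR(0)$, and let $\zeta_\pm$ be the element of least norm in $\overline{\cZ_\pm}$. Then the minimal dissipation $D_T=\int_0^T\|\zeta^*\|^2\,dt$ converges to $\|\zeta_-\|_2^2+\|\zeta_+\|_2^2$. The two-arc property holds with $\bar\zeta=0$.
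\end{prop}
\begin{proof}
Concatenating two arcs gives $\limsup D_T\le\|\zeta_-\|_2^2+\|\zeta_+\|_2^2$.

For the lower bound choose $T_j\to\infty$ with $D_{T_j}\to\liminf D_T$. Let $u_j,\zeta_j$ be the optimal controls and signals, extended by zero. Along a subsequence, $\zeta_j\wto\eta_-$ on $(0,\infty)$ and $\zeta_j(\cdot+T_j)\wto\eta_+$ on $(-\infty,0)$. Lower semicontinuity on two disjoint bounded intervals gives
\[
\|\eta_-\|_2^2+\|\eta_+\|_2^2\le\liminf D_T .
\]
It remains to show that $\eta_\pm\in\overline{\cZ_\pm}$.

Let the admissible controls $v_-$ on $[0,T_0]$ and $v_+$ on $[-T_0,0]$ steer $x_0$ to $0$ and $0$ to $x_1$. Extend them by zero, and denote their signals by $z_-$ and $z_+$. The control
\[
w_j=u_j-v_+(\cdot-T_j)
\]
steers $x_0$ exactly to $0$ at time $T_j$. Its signal $\zeta_j-z_+(\cdot-T_j)$ converges weakly to $\eta_-$. However, $w_j$ may violate the constraint on $I_j=[T_j-T_0,T_j]$.

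Pass to a subsequence for which the $I_j$ are disjoint from each other and from $[0,T_0]$. By the Banach--Saks theorem we may also assume that the arithmetic means of the signals converge in norm to $\eta_-$. For $0<\delta<1$ consider
\[
\delta v_-+\frac{1-\delta}n\sum_{j=1}^nw_j
=(1-\delta)\frac1n\sum_{j=1}^nu_j+\Big[\delta v_--\frac{1-\delta}n\sum_{j=1}^nv_+(\cdot-T_j)\Big].
\]
This control steers $x_0$ exactly to $0$. At almost every time at most one term in the bracket is non-zero. Since $0\in\inte\UU$, the bracket lies in $\delta\UU$ for large $n$, and the control is admissible. Letting $n\to\infty$ gives $\delta z_-+(1-\delta)\eta_-\in\overline{\cZ_-}$. Letting $\delta\to0$ gives $\eta_-\in\overline{\cZ_-}$.

For $\eta_+$, use the controls $(u_j-v_-)(\cdot+T_j)$. They steer $0$ to $x_1$ at time $0$, and they can violate the constraint only on $[-T_j,T_0-T_j]$. Average them in the same way and mix the result with $\delta v_+$.

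Thus $D_T$ converges as claimed. Concatenations of arcs with signals close to $\zeta_\pm$ are then almost optimal for large $T$. By \eqref{e:conv}, the two-arc property follows.
\end{proof}

Let $\cS$ be the set of steady states $s$ such that bounded controls, with no further constraint, steer $x_0$ to $x_s$ and $x_s$ to $x_1$. The following theorem is our main result.

\begin{thm}\label{t:exact}
Let $(x_0,x_1)$ be strictly feasible. More generally, assume that some steady state $s_0$ satisfies
\begin{equation}\label{e:R}
u_{s_0}\in\inte\UU,\qquad x_{s_0}\in\cR(x_0),\qquad x_1\in\cR(x_{s_0}).
\end{equation}
Then $\lambda=\min\{\|\zeta_s\|^2:s\in\cS,\ u_s\in\UU\}$ is attained. Let $\bar s=(\bar x,\bar u,\bar\zeta)$ be a minimizer.
\begin{itemize}
\item[(a)] There is a constant $C$ such that, for all large $T$ and all optimal solutions,
\[
|E_T-\lambda T|\le C,\qquad\int_0^T\|\zeta^*(t)-\bar\zeta\|^2\,dt\le C.
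\]
\item[(b)] If $\bar u\in\inte\UU$, the two-arc property holds with respect to $\bar\zeta$, and
\[
E_T=\lambda T+S_-+S_++o(1).
\]
Here $S_-$ is the infimum of $W-\lambda S$ over admissible trajectories of any duration $S$ from $x_0$ to $\bar x$. Likewise, $S_+$ is the infimum over those from $\bar x$ to $x_1$. Both are finite.
\end{itemize}
\end{thm}
\begin{proof}
By Proposition~\ref{p:steady}, strict feasibility implies \eqref{e:R}. Subtracting trajectories shows that $\cS=s_0+\cS_0$.

By \eqref{e:bal}, a steady state with $u_s=0$ has $\zeta_s=0$. So $\zeta_s$ is a linear function of $u_s$ on the space of steady states. Thus $\lambda$ is the minimum of a continuous function on a compact subset of $\C^m$, and
\begin{equation}\label{e:vi}
\Re\<\zeta_s-\bar\zeta,\bar\zeta\>\ge0\qquad\text{for all }s\in\cS\text{ with }u_s\in\UU.
\end{equation}
For a trajectory $p$ on $[0,T]$ put $\kappa(p)=\Re\int_0^T\<\zeta-\bar\zeta,\bar\zeta\>\,dt$. Then
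\begin{equation}\label{e:rot}
W-\lambda T=H(x(T))-H(x(0))+\int_0^T\|\zeta-\bar\zeta\|^2\,dt+2\kappa(p).
\end{equation}

\emph{Step 1: $\kappa(p)\ge-C$ for all feasible $p$.}
Let $p^0$ move from $x_0$ to $x_{s_0}$ along a fixed arc, wait at $s_0$, and move to $x_1$ along a second fixed arc. Then $p-p^0$ is a cycle. By Lemma~\ref{l:cycle},
\[
s=s_0+\frac1T\int_0^T(p-p^0)\,dt\in\cS .
\]
The components $u_s$ and $\zeta_s$ differ from the time averages of $u$ and $\zeta$ by $O(1/T)$, uniformly in $p$. The average of $u$ lies in $\UU$, and $u_{s_0}\in\inte\UU$. Hence, for a large fixed $M$ and $T\ge2M$, the steady state $(1-M/T)s+(M/T)s_0$ has its control in $\UU$. Inserting it in \eqref{e:vi} gives $\Re\<\zeta_s-\bar\zeta,\bar\zeta\>\ge-C/T$. The claim follows.

\emph{Step 2: $E_T\le\lambda T+C$.}
Put $s=\bar s-s_0\in\cS_0$. Choose trajectories $r$ and $r'$ on a common interval $[0,\tau]$ that lead from $0$ to $x_s$ and from $x_s$ to $0$. For $0<q<1$ and $k\ge0$, the trajectory
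\[
\bar s-q^ks+(1-q)q^kr
\]
leads from $\bar x-q^kx_s$ to $\bar x-q^{k+1}x_s$. With $r'$ in place of $r$ it leads back. Its control is
\[
(1-q^k)\bar u+q^k\big(u_{s_0}+(1-q)u_r(t)\big).
\]
If $q$ is close to $1$, this is admissible for all $k$, for both $r$ and $r'$. The signal differs from $\bar\zeta$ by $O(q^k)$ in $L^2(0,\tau;\cY)$.

Now move from $x_0$ to $x_{s_0}$ and take the steps $k=0,\dots,N-1$. Wait for a time less than $2\tau$, take the steps back, and move to $x_1$. With a suitable $N$, this gives a feasible trajectory for every large $T$. For it, $\zeta-\bar\zeta$ is bounded in $L^1\cap L^2$ independently of $T$. So \eqref{e:rot} gives the upper bound. Together with Step 1 and \eqref{e:rot}, this proves (a).

\emph{Step 3: proof of (b).}
If $\bar u\in\inte\UU$, the trajectories $\bar s+q^N(r-s)$ and $\bar s+q^N(r'-s)$ are admissible for large $N$. They connect the staircase of Step 2 with $\bar x$. Hence $\bar x\in\cR(x_0)$ and $x_1\in\cR(\bar x)$.

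Moreover, \eqref{e:vi} now gives $\Re\<\zeta_\sigma,\bar\zeta\>=0$ for all $\sigma\in\cS_0$. By Lemma~\ref{l:cycle}, $\kappa(p)$ does not change when a cycle is added to $p$. Nor does it change when $p$ is prolonged at $\bar s$. Therefore $\kappa$ takes one value $\kappa_-$ on all arcs from $x_0$ to $\bar x$, and one value $\kappa_+$ on all arcs from $\bar x$ to $x_1$. For large $T$, it takes the value $\kappa_-+\kappa_+$ on all feasible trajectories.

By \eqref{e:rot}, the OCP then amounts to minimizing the dissipation of $p-\bar s$. This trajectory leads from $x_0-\bar x$ to $x_1-\bar x$ with controls in $\UU-\bar u$. Proposition~\ref{p:arcs} applies to this problem, and with \eqref{e:rot} it gives (b).
\end{proof}

\begin{cor}\label{c:state}
Consider \eqref{e:dyn}, and assume that $\sigma(R)\cap(0,\gamma)=\emptyset$ for some $\gamma>0$. Under the hypotheses of Theorem~\ref{t:exact},
\[
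\int_0^T\dist^2(x^*(t),\bar x+\ker R)\,dt\le C/\gamma
\]
for all large $T$. In case (b), also
\[
\lim_{L\to\infty}\limsup_{T\to\infty}\int_L^{T-L}\dist^2(x^*(t),\bar x+\ker R)\,dt=0.
\]
\end{cor}
\begin{proof}
The spectral theorem gives $\|R^{1/2}(x-\bar x)\|^2\ge\gamma\dist^2(x-\bar x,\ker R)$.
\end{proof}

\begin{rem}
(a) Under the hypotheses of \cite{PSFMW} we may take $\bar s=s_0=0$. Then $E_T$ converges to the required supply of $x_1$ minus the available storage of $x_0$, both taken over admissible arcs from or to rest.

(b) If the system is exactly null controllable, then again $\bar s=0$ is a minimizer. Indeed, every steady state can then be steered to rest. Subtracting this arc from the steady state shows that it can also be reached from rest. Mollifying in time makes both controls bounded. Thus $\cS_0$ contains all steady states, and $0\in\cS$.
\end{rem}

\subsection{Terminal constraints with a tolerance}
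Let an admissible control act on $[0,S]$, starting from $x_0$, and then be switched off. Its \emph{entry datum} is
\[
(\alpha,\zeta)\in\cK\times L^2(0,\infty;\cY),\qquad\alpha=V(-S)\Gamma x(S).
\]
Here $\|\alpha\|=\lim_{t\to\infty}\|x(t)\|$, and the supplied energy is $H(\alpha)+\|\zeta\|_2^2-H(x_0)$.

An admissible control on $[-S,0]$, starting from rest, has the \emph{exit datum}
\[
(\xi,\zeta)\in\cH\times L^2(-\infty,0;\cY),\qquad\xi=x(0).
\]
It supplies the energy $H(\xi)+\|\zeta\|_2^2$.

Let $\cA$ and $\cB$ be the closures of the convex sets of all entry data and all exit data. Define
\begin{align*}
E_\infty(\eps)=\min\big\{&H(\alpha)+\|\zeta_-\|_2^2+H(\xi)+\|\zeta_+\|_2^2-H(x_0):\\
&(\alpha,\zeta_-)\in\cA,\ (\xi,\zeta_+)\in\cB,\ \|\alpha\|^2+\|\xi-x_1\|^2\le\eps^2\big\},
\end{align*}
and
\[
\eps_*^2=\dist^2(0,\cR(x_0))+\dist^2(x_1,\cR(0)).
\]
For $\eps>\eps_*$ the minimum is taken over a non-empty closed convex set, and the minimizer is unique. The function $E_\infty$ is convex on $(\eps_*,\infty)$, hence continuous there. As $\eps'\uparrow\eps$, the minimizers converge by strong convexity.

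\begin{thm}\label{t:tol}
Assume \eqref{K}, and let $x_0,x_1\in\cH$ be arbitrary.
\begin{itemize}
\item[(a)] If $\eps<\eps_*$, the OCP is infeasible for all large $T$.
\item[(b)] If $\eps>\eps_*$, it is feasible for all large $T$, and $E_T(\eps)\to E_\infty(\eps)$. It has the two-arc property with $\bar\zeta=0$, where $\zeta_\pm$ are the components of the minimizer above.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: the singular part is free.} We claim that
\begin{equation}\label{e:inv}
\cA+(\cK_\sg\times\{0\})=\cA,\qquad\cB+(\cH_\sg\times\{0\})=\cB.
\end{equation}
For $\cA$, append to a given control one from Lemma~\ref{l:free} that is supported in the far future.

For $\cB$, prepend one that is supported in the far past. For such a control $u$ and $z\in\cH_\sg$ we have
\[
\|\Phi u-\iota z\|^2=\|x(0)-z\|^2+2\int_{-\infty}^0\|\zeta\|^2\,dt .
\]
Hence its exit datum can be made arbitrarily close to $(z,0)$. This proves \eqref{e:inv}. In particular, the minimizer satisfies $P_\sg\alpha=0$.

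\emph{Step 2: lower bound.} Let $u_j$ be feasible for horizons $T_j\to\infty$, with terminal states $\xi_j$. Along a subsequence,
\[
\xi_j\wto\xi,\qquad\alpha_j:=(I-P_\sg)V(-T_j)\Gamma\xi_j\wto\alpha .
\]
By the Riemann--Lebesgue lemma, $(I-P_\sg)V(-T_j)\Gamma\xi\wto0$. Therefore $\|\alpha\|\le\liminf\|\xi_j-\xi\|$, and
\begin{equation}\label{e:pyth}
\liminf_j\|\xi_j-h\|^2\ge\|\xi-h\|^2+\|\alpha\|^2\qquad(h\in\cH).
\end{equation}

Let $\zeta_j$ be the signal of $u_j$, continued by the free motion after $T_j$. By \eqref{e:inv}, $(\alpha_j,\zeta_j)\in\cA$. Applying $u_j(\cdot+T_j)$ to the system at rest and using \eqref{e:inv} again, we get
\[
\Big(\xi_j-\cT(T_j)(I-P_\sg)x_0,\ (\zeta_j-\zeta_{x_0})(\cdot+T_j)\big|_{(-\infty,0)}\Big)\in\cB .
\]
The terms containing $x_0$ tend to zero weakly. Closed convex sets are weakly closed, so the first components give $\|\alpha\|\ge\dist(0,\cR(x_0))$ and $\xi\in\overline{\cR(0)}$. Now \eqref{e:pyth} with $h=x_1$ yields $\eps\ge\eps_*$. This proves (a).

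Suppose in addition that the supplied energies $W_j$ are bounded. Then the $\zeta_j$ are bounded in $L^2$. Passing to weak limits gives $(\alpha,\eta_-)\in\cA$ and $(\xi,\eta_+)\in\cB$ with
\[
\|\eta_-\|_2^2+\|\eta_+\|_2^2\le\liminf_j\int_0^{T_j}\|\zeta_j\|^2\,dt .
\]
By \eqref{e:bal} and \eqref{e:pyth} with $h=0$, we obtain $\liminf W_j\ge E_\infty(\eps)$.

\emph{Step 3: upper bound.} Let $\eps_*<\eps'<\eps$. Choose an actual entry datum $(\alpha',\zeta_-')$ and an actual exit datum $(\xi',\zeta_+')$ within distance $\delta$ of the minimizer for $\eps'$. Then $\|P_\sg\alpha'\|\le\delta$.

For large $T$, apply the entry control on $[0,S]$, the exit control just before $T$, and zero in between. The terminal state is $\cT(T-S)x(S)+\xi'$, and the signal is $\zeta_-'(t)+\zeta_+'(t-T)$. As $T\to\infty$,
\[
\|\cT(T-S)x(S)\|\to\|\alpha'\|,\qquad\limsup|\<\cT(T-S)x(S),h\>|\le\delta\|h\|\quad(h\in\cH).
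\]
The two parts of the signal become orthogonal. For small $\delta$ this control is therefore feasible for all large $T$, and its cost is at most $E_\infty(\eps')+O(\delta)+o(1)$.

Letting $\delta\to0$ and $\eps'\uparrow\eps$ proves $E_T(\eps)\to E_\infty(\eps)$. These controls are thus almost optimal, and \eqref{e:conv} gives the two-arc property.
\end{proof}

If $R$ has a gap, the conclusions of Corollary~\ref{c:state} hold in case (b) with $\bar x=0$. For the steady data in the diffusion example, $\eps_*=0$. Thus $E_T(\eps)$ converges for every $\eps>0$, whereas $E_T(0)$ grows linearly.

\subsection{Steering to rest with small controls}
It remains to decide when $\dist(0,\cR(x_0))=0$. For $\varphi\in\cK$ define $f_\varphi\in L^2_{\rm loc}(\R;\C^m)$ by
\[
\<\Phi_1u,\varphi\>=\int\<u(t),f_\varphi(t)\>\,dt .
\]
Then $f_{V(t)\varphi}=f_\varphi(\cdot+t)$. For bounded $B$ we have $f_\varphi(t)=B^*\Gamma^*V(t)\varphi$.

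\begin{thm}\label{t:rest}
{\rm(a)} If no $\varphi\ne0$ has $f_\varphi\in L^1(0,\infty)$, then $\dist(0,\cR(x_0))=0$ for every $x_0$ and every $\UU$. Otherwise, for every $\rho>0$ and every $\UU$,
\[
\sup_{\|x_0\|=\rho}\dist(0,\cR(x_0))=\rho .
\]

{\rm(b)} The following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{K} holds and the system does not radiate.
\item[(ii)] For all $x_0$ and $\delta>0$, some control with $\|u\|_\infty+\|u\|_2\le\delta$ steers $x_0$ into the $\delta$-ball about $0$.
\item[(iii)] Every $x_0$ can be steered arbitrarily close to $0$ by controls from a bounded subset of $L^2(0,\infty;\C^m)$, which may depend on $x_0$.
\end{itemize}
For bounded $B$ they are also equivalent to the following, where $\Pi$ is the metric projection onto $\UU$.
\begin{itemize}
\item[(iv)] Under the feedback $u=\Pi(-y)$, every solution tends to $0$ in norm.
\end{itemize}
\end{thm}
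\begin{proof}
For every trajectory starting at $x_0$,
\begin{equation}\label{e:dual}
\<V(-S)\Gamma x(S),\varphi\>=\<x_0,\Gamma^*\varphi\>+\int_0^S\<u,f_\varphi\>\,dt .
\end{equation}
We also have
\begin{equation}\label{e:out}
\|\Gamma^*V(t)\varphi\|\to\|\varphi\|\qquad(t\to\infty).
\end{equation}
By density, it suffices to check \eqref{e:out} for $\varphi=V(-t_0)\Gamma h$. In that case $\<\Gamma^*V(t)\varphi,\cT(t-t_0)h\>=\|\varphi\|^2$, while $\|\cT(t-t_0)h\|\to\|\varphi\|$ and $\|\Gamma^*\|\le1$.

(a) Consider the convex set of all $\Phi_1u$ with $u$ admissible and supported in $[0,\infty)$. If it is not dense in $\cK$, a separating vector $\varphi\ne0$ has $f_\varphi\in L^1(0,\infty)$, because $0\in\inte\UU$. If it is dense, then $\|\Gamma x(S)\|$ can be made arbitrarily small. Waiting then makes the state small.

Conversely, let $\|\varphi\|=1$ and $f_\varphi\in L^1(0,\infty)$. Take for $x_0$ the positive multiple of $\Gamma^*V(t)\varphi$ of norm $\rho$. Applying \eqref{e:dual} to $V(t)\varphi$ gives
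\[
\dist(0,\cR(x_0))\ge\rho\|\Gamma^*V(t)\varphi\|-\max_{v\in\UU}|v|\int_t^\infty|f_\varphi| .
\]
By \eqref{e:out}, the right-hand side tends to $\rho$.

(b) Under (i) we have $\cK=\cK_\sg$. By Lemma~\ref{l:free}, small controls make $\Gamma x_0+\Phi_1u$ small, and waiting gives (ii). Clearly (ii) implies (iii).

Assume (iii). By \eqref{e:dual}, the set $\{\Gamma^*\varphi:\|f_\varphi\|_{L^2(0,\infty)}\le1\}$ is weakly bounded, hence bounded. If $f_\varphi\in L^2(0,\infty)$, then for each $n$ this set contains $n\Gamma^*V(t)\varphi$ for all large $t$. So \eqref{e:out} forces $\varphi=0$. A failure of \eqref{K} would give $\varphi\ne0$ with $f_\varphi=0$, so \eqref{K} holds.

Suppose that the system radiates. Fix a non-zero scalar function $w\in C_c(\R)$, and put $g_i=\Phi_1(we_i)$ for $i=1,\dots,m$. Choose $0\ne\varphi'\in\cK_\ac$ with spectral measure carried by a bounded set on which the spectral densities of $\varphi'$ and of all $(I-P_\sg)g_i$ are bounded. Then the functions $t\mapsto\<V(-t)g_i,\varphi'\>$ lie in $L^2(\R)$.

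The vector $\varphi=\int\overline{w(t)}V(t)\varphi'\,dt$ is non-zero, since the Fourier transform of $w$ vanishes only on a discrete set. Moreover,
\[
\<\Phi_1u,\varphi\>=\<\Phi_1(w*u),\varphi'\>=\sum_{i=1}^m\int u_i(t)\<V(-t)g_i,\varphi'\>\,dt .
\]
So $f_\varphi\in L^2$, a contradiction. Thus (iii) implies (i).

Now let $B$ be bounded. The feedback in (iv) is Lipschitz and satisfies $\Re\<u,y\>\le-|u|^2$. Hence $x$ is bounded and $u\in L^2(0,\infty)$, and (iv) implies (iii).

Finally assume (i). Since $x$ and $u$ are bounded and $B$ has finite rank, $y$ and $u$ are uniformly continuous. Thus $u(t)\to0$, and eventually $u=-y$. It therefore suffices to treat the linear feedback.

Let $G$ be the generator of $U$, and put $\tilde B=\iota B$. From $\iota^*U(t)\iota=\cT(t)$ for $t\ge0$ we get $x=\iota^*X$, where
\[
\dot X=(G-\tilde B\tilde B^*)X,\qquad X(0)=\iota x_0 .
\]
Let $(V',\Gamma')$ be the unitary asymptote of this contraction semigroup on $\cL$. On its singular unitary part, $\tilde B^*$ vanishes and the semigroup coincides with $U$. By \eqref{K} this part is trivial, so $V'$ is absolutely continuous.

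The operator $\Gamma'$ intertwines the generators of $U$ and $V'$ up to the finite-rank term $\Gamma'\tilde B\tilde B^*$. Pearson's theorem \cite[Theorem XI.7]{RS} states that wave operators exist on the absolutely continuous subspace whenever this intertwining defect is of trace class. Hence
\[
U(-t)\Gamma'^*V'(t)\Gamma'X(0)=U(-t)\Gamma'^*\Gamma'X(t)
\]
converges to a vector $X_+$ in the absolutely continuous subspace of $U$. Also,
\[
\|(I-\Gamma'^*\Gamma')X(t)\|^2\le\|X(t)\|^2-\|\Gamma'X(t)\|^2\to0 .
\]
Thus $X(t)-U(t)X_+\to0$. As there is no radiation, $X_+=(0,g)$ for some $g\in L^2(\R;\cY)$. Then $\|\iota^*U(t)X_+\|\le\|g\|_{L^2(t,\infty)}\to0$, and so $x(t)\to0$.
\end{proof}

In particular, an approximately controllable system with $\sigma(A)\cap i\R$ of measure zero can be steered arbitrarily close to rest from every state, under every amplitude constraint. The next proposition shows that the criterion in (a) is not determined by the spectral type, even for a single port.

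\begin{prop}\label{p:transport}
For the transport equation of Section~\ref{s:ex}, statement {\rm(iii)} fails for every $b\in L^2(\R)$. The second alternative of Theorem~\ref{t:rest}(a) holds if $b\in L^1\cap L^2$. The first holds for all $b$ in a dense $G_\delta$ subset of $L^2(\R)$.
\end{prop}
\begin{proof}
Here $V$ is the translation group, which is absolutely continuous, so (iii) fails. If $b$ and $\varphi$ lie in $L^1\cap L^2$, then $f_\varphi\in L^1$. This gives the second claim.

For the third we use a Menshov-type construction, cf.\ \cite{KO}. We first show that there are analytic polynomials $P$ whose coefficients tend to zero uniformly and which tend to $1$ in measure on the unit circle.

By Runge's theorem, there is a polynomial $P_0$ with $P_0(0)=0$ that is close to $1$ outside a short arc. With the Fej\'er kernels $F_d$, put
\[
Q(w)=1-\frac1n\sum_{j=1}^nF_d\big(w^{(2d+1)^j}\big).
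\]
Its Fourier coefficients are at most $1/n$ in modulus. For fixed $n$, it tends to $1$ in measure as $d\to\infty$. Now take $P(w)=Q(w)P_0(w^N)$ with $N>2\deg Q$, choosing first $P_0$, then $n$, then $d$.

In Fourier variables, $\Phi_1u=\hat u\hat b$ with $\hat u(\omega)=\int u(t)e^{i\omega t}dt$. The transforms of functions $g\in C_c(0,\infty)$ are dense in $L^2(I)$ for each compact interval $I$. If $\operatorname{supp}g\subset(0,h)$ and $P=\sum p_kw^k$, then the control $u=\sum p_kg(\cdot-kh)$ has the transform $\hat g(\omega)P(e^{ih\omega})$. Its amplitude is at most $\|g\|_\infty\max|p_k|$. So the transforms of admissible controls are dense in measure on $I$.

Fix $x\in L^2$ and $\delta>0$. The set of $b$ for which some admissible $u$ satisfies $\|\hat x-\hat u\hat b\|<\delta$ is open. To see that it is dense, take $b_0$ with $\hat b_0\ne0$ a.e., and a long interval $I$. Choose $u$ such that $\hat u$ is uniformly close to $\hat x/\hat b_0$ on a set $I_0\subset I$ of almost full measure, and put $\hat b=\hat b_0\mathbf 1_{I_0}$. Baire's theorem, applied with countably many $x$ and $\delta$, completes the proof.
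\end{proof}

\section{Conclusions}\label{s:con}
For well-posed linear pH systems with finitely many ports, the reachability hypothesis of the turnpike theorem can be replaced by strict feasibility for all large horizons. The turnpike is then shifted to the best steady state compatible with the data. Under the weak Kalman condition, any terminal tolerance above $\eps_*$ removes the shift. Radiation is the only further obstruction to approximate steering to rest with controls of small amplitude and energy.

We have not decided whether strictness can be dropped, whether $E_T-\lambda T$ converges when $\bar u\in\partial\UU$, or what happens at $\eps=\eps_*$. No rates are claimed for the two-arc property.

\end{document}
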